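\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Distribution-free root-$n$ inference in an HIV dynamics model: impossible on any fixed schedule, possible with one randomly timed visit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Hierarchical likelihood fits HIV dynamics models without integrating over the random effects or estimating their distribution, at the price of an asymptotic bias. We ask whether any method can give root-$n$ inference on the fixed effects when this distribution is unspecified. For the standard three-compartment model observed on a finite schedule the answer is no, however many visits there are. The measurements form a complete statistic for the three random effects, so that no informative estimating equation is free of them. Every estimator of a fixed effect fails to be root-$n$ consistent outside a meagre set of true states. This holds even if all other fixed effects and any finite number of moments of the random effects are known. The proof uses the logarithmic singularities of the differential system. The obstruction disappears when visit times are randomized. A baseline visit and one randomly timed visit give a closed-form, asymptotically normal estimator of the treatment effect, which requires neither a likelihood nor a differential equation solver.

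\vspace{2ex}\noindent Keywords: completeness, differential equations, h-likelihood, HIV dynamics models, incidental parameters, movable singularities, non-linear mixed effects model, semiparametric information.

\section{INTRODUCTION}

Antiretroviral trials are often analysed with a system of ordinary differential equations (ODE) whose coefficients vary between patients. The likelihood is then an integral of numerical ODE solutions against a distribution of random effects about which little is known. Commenges, Jolly, Putter and Thi\'ebaut (2010) avoided both the integral and the estimation of this distribution by maximizing a hierarchical likelihood (h-likelihood). They showed that the estimator of the fixed effects is asymptotically normal around a value which in general is not the true one, and they reduced the bias by a parametric bootstrap. The profiling method of Clairon et al.\ (2021) is also asymptotically normal around a pseudo-true value. It is natural to ask whether a better penalty, a better correction or a different method would give correctly centred root-$n$ inference, whatever the distribution of the random effects.

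This is the incidental parameter problem of Neyman and Scott (1948). Bonhomme, Jochmans and Weidner (2024) remove the bias to any finite order, but their inference requires the number of measurements per subject to grow. With a fixed number one looks for estimating functions whose mean is zero for every value of the random effects (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026). Informative functions of this kind need not exist: Chamberlain (2010) proved that the information in a two-period binary model vanishes except in the logistic case. With Gaussian errors the prospects look better, because unbiased estimation amounts to finding entire functions of the mean (Stefanski, 1989). Polynomial constraints on the mean always give unbiased estimators of zero (Wijsman, 1958; see also Linnik, 1968). In errors-in-variables regression Taupin (2001) obtains the parametric rate for polynomial and exponential curves, and slower upper bounds in general. Completeness is known to occur in some models of low dimension (Messig and Strawderman, 1993; Mattner, 1996). However, we know of no result which settles the question for the HIV model. There a patient may provide thirty measurements and has only three random effects, so a count of dimensions suggests that many estimating equations should exist.

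We show that there are none, on any finite schedule (Theorem \ref{complete}). It follows that no estimator of any fixed effect is root-$n$ consistent over even a small neighbourhood of a given random effects distribution (Theorem \ref{noroot}). The cause is that, for certain non-biological values of the parameters, the solution has a logarithmic branch point at the time of a visit. Continuation around this point changes the state at that visit and at no other, and the resulting values are too numerous to satisfy any relation that a statistic could estimate. We then show that randomizing the time of a single visit restores the parametric rate (Theorem \ref{random}).

Section 2 describes the model. Completeness is proved in section 3 and its statistical consequences are drawn in section 4. Section 5 treats random visit times. In section 6 the results are applied to the designs of Commenges et al.\ (2010), and section 7 concludes.

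\section{THE POPULATION MODEL}

\subsection{Model for the system}

The concentrations of uninfected CD4 cells, infected CD4 cells and virus in one subject satisfy
\begin{equation}\label{ode}
T'=\lambda-\gamma TV-\mu T,\qquad {T^*}'=\gamma TV-\delta T^*,\qquad V'=pT^*-cV
\end{equation}
(Nowak and Bangham, 1996). We use the specification of Commenges et al.\ (2010, section 2.3), who write $\mu_T,\mu_{T^*},\pi,\mu_V$ for our $\mu,\delta,p,c$. Three parameters vary between subjects:
$$(\log\lambda,\log\delta,\log p)=\phi+b,$$
where the random effects $b\in\RR^3$ of the $n$ subjects are independent with distribution $\Pi$. The infectivity is $\gamma_0$ before treatment. From $t=0$ on it is $\gamma=\rho\gamma_0$, where $\rho=e^{\beta_a}$ in treatment arm $a$. The fixed effects are $\theta=(\phi,\gamma_0,\mu,c,\beta_1,\beta_2,\ldots)$, with $\gamma_0,\mu,c>0$.

The subject starts at the untreated equilibrium:
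$$T_0=\frac{c\delta}{\gamma_0p},\qquad V_0=\frac{\kappa}{\gamma_0},\qquad T_0^*=\frac{cV_0}{p},\qquad\mbox{where }\ \kappa=\frac{\gamma_0p\lambda}{c\delta}-\mu .$$
This requires $\kappa>0$, which restricts $b$ to an open half-space $\mathcal B$.

\subsection{Model for the observations}

A visit at time $t$ gives
\begin{equation}\label{obs}
Y_1=\log_{10}V(t)+\epsilon_1,\quad Y_2=\{T(t)+T^*(t)\}^{1/4}+\epsilon_2,\quad Y_3=T^*(t)^{1/4}+\epsilon_3 .
\end{equation}
The errors are independent of each other and of $b$, and are centred Gaussian with known variances $\sigma_1^2,\sigma_2^2,\sigma_3^2>0$.

A {\em fixed schedule} consists of the baseline visit, indexed by $j=0$, and of finitely many pairs formed by a time $t_j>0$ and an arm, $j=1,\ldots,m$. We write $\rho_j$ for the value of $\rho$ in that arm. Let $Y\in\RR^{3(m+1)}$ collect all these measurements, as if one subject could be followed in every arm. Given $b$, it has a distribution $\mathcal N(f(b),\Sigma)$.

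The {\em recorded data} may be any function of $Y$ and of an independent variable with known distribution. This covers random allocation, unobserved compartments and detection limits. An impossibility result for $Y$ applies to all of these.

\section{COMPLETENESS UNDER A FIXED SCHEDULE}

\subsection{Assumptions and statement}

We make two assumptions:

\medskip
{\bf A1} $\beta_a<0$ in every arm, and $c\neq\mu$;

{\bf A2} the numbers $\rho_jt_j$, $j=1,\ldots,m$, are distinct.

\medskip\noindent
Assumption A2 is automatic with one arm. With two arms it excludes finitely many values of $\beta_2-\beta_1$.

\begin{Theorem}\label{complete}
Fix $\theta$ and a schedule satisfying A1 and A2. Let $u$ satisfy $\E[u(Y)^2\mid b_0]<\infty$ for some $b_0\in\mathcal B$. If $\E[u(Y)\mid b]$ agrees with a polynomial in $b$ on a subset of $\mathcal B$ of positive Lebesgue measure, then $u$ is almost everywhere constant.
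\end{Theorem}

In particular there is no non-trivial square-integrable unbiased estimator of zero. The cases $\beta_a=0$ and $c=\mu$ have to be excluded. In the first the trajectory is constant. In the second $T+T^*+(\delta-\mu)V/p$ is constant, so the points $(V,T+T^*)$ at three visits are collinear, and the corresponding determinant has an unbiased estimator.

The proof occupies the rest of this section. The letter $C$ denotes positive constants which may change from line to line, and $\CC^\times=\CC\setminus\{0\}$.

\subsection{Reduction to a holomorphic relation}

The ratios $x=T/T_0$, $y=T^*/T_0^*$ and $v=V/V_0$ start at $1$ and satisfy
\begin{equation}\label{xyv}
x'=\mu(1-x)+\kappa(1-\rho xv),\qquad y'=\delta(\rho xv-y),\qquad v'=c(y-v).
\end{equation}
This system makes sense for complex $(\kappa,\delta)$. Put $W=\rho\kappa v$, $A=\rho c\delta x$ and $B=\rho c\kappa y$, so that
\begin{equation}\label{WAB}
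A'=\rho c\delta(\mu+\kappa)-\mu A-AW,\qquad B'=AW-\delta B,\qquad W'=B-cW.
\end{equation}
Let $X_j=(W_j,A_j,B_j)$ and $v_j$ be the values at $(t_j,\rho_j)$, and let $X_0=(\kappa,c\delta,c\kappa)$. With $s=c/(\gamma_0p)$, the vector $b$ is an invertible affine function of $(\log s,\log\delta,\log(\mu+\kappa))$. After a fixed affine change of each coordinate of $Y$,
\begin{equation}\label{mean}
f=\bigl(\log W_j,\ s^{1/4}(A_j+B_j)^{1/4},\ s^{1/4}B_j^{1/4}\bigr)_{0\le j\le m}.
\end{equation}

Consider the open set of $(\kappa,\delta)\in\CC^2$ for which, for each $j$, the solution of (\ref{xyv}) with $\rho=\rho_j$ exists on $[0,t_j]$. It contains the complex line $\kappa=0$, where $x\equiv1$, and the complex line $\delta=0$, where $y\equiv v\equiv1$. It also contains $[0,\infty)^2$, where the solution is positive and $x'\le\mu+\kappa$. Let $\Omega$ be the component containing these three sets. The $X_j$ are holomorphic on $\Omega$. The subset $\Omega_0$ on which $W_0\cdots W_m\ne0$ is connected, being the complement of a proper analytic subset.

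\begin{Lemma}\label{wind}
There is an integer $N\ge1$ such that every element of $N\ZZ^{m+1}$ is the vector of winding numbers of $(W_0,\ldots,W_m)$ along a loop in $\Omega_0$.
\end{Lemma}
\pf The winding vectors form a group. The loop $|\kappa|=1$, $\delta=0$ gives $(1,\ldots,1)$. It remains to obtain a non-zero multiple of the $j$th unit vector for each $j\ge1$.

When $\kappa=0$ we have $v''+(c+\delta)v'+c\delta(1-\rho)v=0$, with $v(0)=1$ and $v'(0)=0$. For large $|\delta|$ this gives
$$v(t)=\frac{r_2e^{r_1t}-r_1e^{r_2t}}{r_2-r_1},\qquad r_1=-c(1-\rho)+o(1),\qquad r_2=-\delta-c\rho+o(1).$$
The function $\delta\mapsto v_j(0,\delta)$ is entire of exponential type. It equals $1$ at $\delta=0$ and tends to $e^{-c(1-\rho_j)t_j}\in(0,1)$ as $\delta\to+\infty$. It is therefore not a polynomial times an exponential, and by Hadamard's factorization theorem it has infinitely many zeros. Taking moduli in $r_2e^{r_1t}=r_1e^{r_2t}$ shows that its large zeros satisfy
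$$-t_j\,{\rm Re}\,\delta=\log|\delta|-\log\{c(1-\rho_j)\}-ct_j(1-2\rho_j)+o(1).$$
Along an unbounded sequence of zeros the leading term determines $t_j$. The constant term is strictly increasing in $\rho_j$, so it then determines $\rho_j$. Hence $v_j(0,\cdot)$ has a zero which no other $v_k(0,\cdot)$ shares. A small circle around this zero, with $\kappa\ne0$ fixed and small enough, is the required loop. \epf

We call a holomorphic function on $(\CC^\times\times\CC^2)^{m+1}$ {\em tempered} if it is a polynomial in the variables $A_j,B_j$ whose coefficients are bounded by $C\exp(C\sum_j\log^2|W_j|)$. The same term is used for a single triple $(W,A,B)$.

\begin{Lemma}\label{reduce}
If a non-constant $u$ satisfies the hypotheses of Theorem \ref{complete}, there is a non-zero tempered function $H$, homogeneous in $(A_j,B_j)_{0\le j\le m}$, such that $H(X_0,\ldots,X_m)=0$ on $\Omega_0$.
\end{Lemma}
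\pf Let $G$ be the expectation of $u(Y)$ as a function of the mean of $Y$. We have
$$G(f(b_0)+z)=\E\bigl[u(Y)\exp\{z^T\Sigma^{-1}(Y-f(b_0))-z^T\Sigma^{-1}z/2\}\mid b_0\bigr].$$
By the Cauchy--Schwarz inequality $G$ is entire and $|G(z)|\le Ce^{C|z|^2}$. By uniqueness of Fourier transforms it is not constant.

Write $G=\sum_{d\ge0}G_d(\ell,r)$, where $\ell$ denotes the logarithmic coordinates in (\ref{mean}), $r$ denotes the others, and $G_d$ is homogeneous of degree $d$ in $r$. By Cauchy's inequalities the coefficients of $G_d$ are bounded by $Ce^{C|\ell|^2}$. Let $r^0=((A_j+B_j)^{1/4},B_j^{1/4})_j$. By analyticity there is a polynomial $Q$ such that, for all $s,\kappa,\delta>0$,
$$\sum_d s^{d/4}G_d(\log W,r^0)=Q(\log s,\log\delta,\log(\mu+\kappa)).$$
The left side is an entire function of $\log s$ with period $8\pi\ii$. So $Q$ does not involve $\log s$, the terms with $d\ge1$ vanish, and $G_0(\log W)=Q$.

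For $|\kappa|<\mu+1$ and $|\delta|$ small, all the $v_j$ are close to $1$. After cutting the $\kappa$-disc along the negative imaginary axis, $G_0(\log W)$ is holomorphic on this set, which contains $(\kappa,\delta)=(-\mu,0)$. Thus $Q$ has period $2\pi\ii$ in each of its two remaining arguments, and is constant. We subtract this constant from $u$. Then $G_d(\log W,r^0)=0$ for all $d$, while some $G_d$ is not the zero function.

Take this $G_d$ and multiply together the functions obtained from it by multiplying the coordinates of $r$ by fourth roots of unity in all possible ways. The product depends only on the fourth powers of these coordinates. It is therefore a non-zero homogeneous polynomial $R(\ell,A,B)$ in $(A,B)$, and $R(\log W,A,B)=0$ for $\kappa,\delta>0$. By Lemma \ref{wind} and analytic continuation, this remains true when an element of $2\pi\ii N\ZZ^{m+1}$ is added to $\log W$. Replace $R$ by the product of its translates by $2\pi\ii k$, $k\in\{0,\ldots,N-1\}^{m+1}$. The relation now holds for every determination of $\log W$, and the coefficients of $R$ are still bounded by $Ce^{C|\ell|^2}$.

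For $C_1>C$ and $a\in\RR^{m+1}$, put $\ell^k=\ell+2\pi\ii k$ and
$$H=\sum_{k\in\ZZ^{m+1}}R(\ell^k,A,B)\exp\sum_j\{C_1(\ell_j^k)^2+a_j\ell_j^k\}.$$
The coefficients of the $k$th term are bounded by
$$C\exp\{(C_1+C)|{\rm Re}\,\ell|^2+a^T{\rm Re}\,\ell-(C_1-C)|{\rm Im}\,\ell^k|^2\}.$$
The sum is periodic in $\ell$, so it is a tempered function of $(e^\ell,A,B)$. At a point where $R\ne0$ it is $e^{a^T\ell}$ times a Fourier series in $a$ with a non-zero coefficient. Hence $H\not\equiv0$ for some $a$. Finally, $H(X_0,\ldots,X_m)$ vanishes for $\kappa,\delta>0$, and so on all of $\Omega_0$. \epf

\subsection{Explosion at the time of a visit}

In Lemmas \ref{blow}--\ref{key} we fix one visit, with time $L>0$ and $0<\rho<1$. Define
$$\alpha=2\mu-c-\delta,\qquad \omega=2(\mu-c-\delta),\qquad \nu=(\delta-\mu)(\mu-c),$$
$$S=A+B+(\delta-\mu)W-\omega\alpha-c\delta,\qquad U=B+(\alpha-c)W+W^2/2 .$$
With $\Lambda=\rho c\delta(\mu+\kappa)-\mu(\omega\alpha+c\delta)$, system (\ref{WAB}) becomes
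\begin{equation}\label{WUS}
W'=U-\alpha W-W^2/2,\qquad U'=\omega U+SW,\qquad S'=\Lambda-\mu S+\nu W.
\end{equation}
By A1, $\alpha\nu\ne0$ for all small enough $\delta\neq0$.

\begin{Lemma}\label{blow}
Let $\delta<0$ be close enough to $0$. For every $\kappa<0$ we have $v\ge1$ on the part of $[0,L]$ where the solution exists. There is a $\kappa_*<0$ such that the solution exists on $[0,L]$ for $\kappa_*<\kappa\le0$ but not for $\kappa=\kappa_*$. Moreover
$$|\kappa_*|\sim\frac{\log(1/|\delta|)}{\rho L}\qquad\mbox{as }\delta\uparrow0 .$$
\end{Lemma}
\pf Put $q(t)=-\int_0^tW$. The first equation of (\ref{xyv}) gives
\begin{equation}\label{xq}
x(t)=e^{q(t)-\mu t}\Bigl\{1+(\mu+\kappa)\int_0^te^{\mu s-q(s)}ds\Bigr\}.
\end{equation}
Assume $\rho e^{|\delta|L}<1$. As long as $\rho xv\le1$ we have $(x-1)'\le-\mu(x-1)$, so $x\le1$. The linear system
$$(y-v)'=(|\delta|-c)(y-v)+|\delta|(1-\rho x)v,\qquad v'=c(y-v)$$
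then has non-negative off-diagonal coefficients, so $y\ge v\ge1$. Suppose that $\rho xv$ reaches $1$ at a first time $t\le L$. Then $x(t)>0$. The braces in (\ref{xq}) are monotone in time, so $x>0$ on $[0,t]$. Hence $y'\le|\delta|y$ there and $\rho xv\le\rho e^{|\delta|L}<1$, a contradiction. This proves that $y\ge v\ge1$ throughout.

Let $M=\log(1/|\delta|)$ and fix $0<\eps<1$. Suppose first that $\rho|\kappa|L\le(1-\eps)M$. As long as $v\le1+\eps$ we have $q\le(1-\eps^2)M$, and (\ref{xq}) gives $|\delta x|\le CM|\delta|^{\eps^2}$. By the second equation of (\ref{xyv}), $v\le y=1+o(1)$, uniformly in $\kappa$. So for small $|\delta|$ the solution exists on $[0,L]$, with $v=1+o(1)$.

Now take $\rho|\kappa|L=(1+2\eps)M$, and suppose that the solution exists on $[0,L]$ along a sequence $\delta\uparrow0$. The preceding step, applied to $[0,L/4]$, gives $v=1+o(1)$ on that interval. Put $L_1=L(1+\eps)/(1+2\eps)$. On $[L_1,L]$ the braces in (\ref{xq}) are therefore at most $1-1/\rho+o(1)$, and $q\ge(1+\eps)M$. Hence
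$$A\ge C^{-1}|\delta|e^q\ge C^{-1}e^{\eps q/2}\qquad\mbox{on }[L_1,L].$$
On this interval (\ref{WUS}) gives $|S|\le C(M+q)\le Cq$. The definition of $S$ reads
$$q''+(c+\delta-\mu)q'=A-S-\omega\alpha-c\delta,$$
so $q''+Cq'\ge C^{-1}e^{\eps q/2}$. Multiplying by $e^{2Ct}q'$ and integrating gives
$$q'^2\ge C^{-1}(e^{\eps q/2}-e^{\eps q(L_1)/2}).$$
A second integration gives $L-L_1\le Ce^{-\eps q(L_1)/4}\to0$, which is absurd.

The set of $\kappa\le0$ for which the solution fails to exist on $[0,L]$ is closed. Its largest element $\kappa_*$ has the stated properties. \epf

\subsection{The solution near the explosion}

We now fix $\delta<0$ such that Lemma \ref{blow} applies and $\alpha\nu\ne0$. Near its explosion time $t_*$ the solution will be written in terms of $\tau=t-t_*$ and $\tau\log(-\tau)$. Summing the leading terms of such an expansion as a function of the second variable is an idea of Fournier, Levine and Tabor (1988). The link between these expansions and fixed points of an auxiliary vector field is developed by Goriely and Hyde (2000). We prove what we need directly.

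In the variables
\begin{equation}\label{wxK}
w=\tau W,\qquad \xi=\tau S,\qquad K=U-e^{2\alpha\tau}S^2/(2\nu),
\end{equation}
and with $\mathcal D=\tau\,d/dt$, system (\ref{WUS}) becomes
\begin{equation}\label{Dsys}
\begin{aligned}
\mathcal Dw&=w-w^2/2+e^{2\alpha\tau}\xi^2/(2\nu)-\alpha\tau w+\tau^2K,\\
\mathcal D\xi&=\xi+\nu\tau w-\mu\tau\xi+\Lambda\tau^2,\\
\mathcal DK&=\omega\tau K-\tau^{-1}(e^{2\alpha\tau}-1)\,\xi w-\Lambda e^{2\alpha\tau}\xi/\nu .
\end{aligned}
\end{equation}
The right sides are entire functions.

\begin{Lemma}\label{psi}
There are holomorphic functions $t_*(\kappa)$ near $\kappa_*$, and $w,\xi,K$ of $(\kappa,\tau,z)$ near $(\kappa_*,0,0)$, with the following properties.

(a) $t_*(\kappa_*)=L$, and $t_*(\kappa)>L$ for real $\kappa>\kappa_*$.

(b) For real $\kappa$ near $\kappa_*$ and small $\tau=t-t_*(\kappa)<0$, the solution is given by (\ref{wxK}) with $z=\tau\log(-\tau)$.

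(c) The three functions satisfy (\ref{Dsys}) with $\mathcal D=\tau\partial_\tau+(z+\tau)\partial_z$.

(d) On $\tau=0$,
\begin{equation}\label{limit}
\xi=2\nu z,\qquad w=2\sqrt\nu\,z\coth(\sqrt\nu\,z),\qquad \partial_zK=-4\alpha\nu w-2\Lambda .
\end{equation}
\end{Lemma}
\pf {\em Step 1: the direction of the explosion.} Take $\kappa=\kappa_*$. The solution explodes at a time not exceeding $L$, and $q'=-W>0$ until then. By (\ref{WUS}),
$$|S|\le C(1+q),\qquad |U|\le C(1+q)^2,\qquad q''=q'^2/2-\alpha q'-U.$$
If $q$ were bounded, $q'$ would be integrable and Gronwall's inequality would bound it, so there would be no explosion. Thus $q\to\infty$ in finite time, and $r=q'/q$ is unbounded near that time. Once $q$ and $r$ are both large,
$$r'\ge qr^2/2-|\alpha|r-Cq-r^2\ge qr^2/4 .$$
From then on $r$ increases and $dr/dq\ge r/4$. Hence $|W|\ge C^{-1}e^{q/4}$. With $J=U-S^2/(2\nu)$ we conclude that
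$$(\zeta,\eta,\chi):=(1,S,J)/W\longrightarrow0 .$$

{\em Step 2: linearization at infinity.} We have $J'=\omega J+(\alpha S^2-\Lambda S)/\nu$, and $\zeta'=D/2$ with $D=1+2\alpha\zeta-2\zeta\chi-\eta^2/\nu$. The vector field $(2\zeta/D)\,d/dt$ is therefore
$$\dot\zeta=\zeta,\qquad \dot\eta=\eta+\frac{2\zeta}{D}(\nu+\Lambda\zeta-\mu\eta),\qquad
\dot\chi=\chi+\frac2D\Bigl(\omega\zeta\chi+\frac{\alpha\eta^2-\Lambda\zeta\eta}{\nu}\Bigr).$$
It is holomorphic near $0$, with linear part $\mathcal L(\zeta,\eta,\chi)=(\zeta,\eta+2\nu\zeta,\chi)$. All eigenvalues of $\mathcal L$ equal $1$. So the flow satisfies $|\varphi_{-s}(P)|\le Ce^{-3s/4}|P|$ for $s\ge0$ and small $P$, uniformly for complex $\kappa$ near $\kappa_*$. The derivative of $e^{s\mathcal L}\varphi_{-s}(P)$ in $s$ is then $O((1+s)e^{-s/2}|P|^2)$.

The limit of $e^{s\mathcal L}\varphi_{-s}$ as $s\to\infty$ thus exists; it is Poincar\'e's linearizing map. It gives coordinates $(\zeta,\tilde\eta,\tilde\chi)$ in which the field equals $\mathcal L$. They are holomorphic in $\kappa$ and agree with $(\zeta,\eta,\chi)$ to first order. The orbits are
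\begin{equation}\label{orbit}
\tilde\eta=\zeta\{2\nu\log(-\zeta)+k_1\},\qquad \tilde\chi=k_2\zeta .
\end{equation}
Since $\dot t=2\zeta/D$, the time measured from the explosion is
$$\tau=\zeta w,\qquad\mbox{where }\ w=\int_0^\infty\frac{2e^{-s}}{D\circ\varphi_{-s}}\,ds .$$
The function $w$ is holomorphic and equals $2$ at the origin.

Evaluate $k_1$, $k_2$ and $t-\tau$ on our solution at a fixed time shortly before the explosion of Step 1. This gives holomorphic functions $k_1(\kappa)$, $k_2(\kappa)$ and $t_*(\kappa)$. For real $\kappa$, $t_*(\kappa)$ is the explosion time. Lemma \ref{blow} and continuity give (a).

{\em Step 3: the coordinates $(\tau,z)$.} On the invariant plane $\tilde\chi=k_2(\kappa)\zeta$ put
$$z=\frac{w\tilde\eta-k_1(\kappa)\tau}{2\nu}+\tau\log w .$$
Then $(\tau,z)$ are holomorphic coordinates near the origin of this plane. By (\ref{orbit}), $z/\tau-\log(-\tau)$ is constant on each orbit in the plane, and is zero on our solution. This gives (b), and (c) for $\tau\ne0$. The functions $w$, $\xi=w\eta$ and
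$$\tilde K:=\tau K=w\chi-\frac{e^{2\alpha\tau}-1}{2\nu\tau}\,\xi^2$$
are holomorphic. On $\tau=0$ we have $\xi=2\nu z+O(z^2)$ and $\tilde K=O(z^2)$. The last equation of (\ref{Dsys}) shows that $\mathcal D\tilde K-\tilde K$ is divisible by $\tau$. So $z\partial_z\tilde K=\tilde K$ on $\tau=0$, which forces $\tilde K=0$ there. Hence $K$ is holomorphic too, and (c) holds everywhere.

On $\tau=0$ the second equation of (\ref{Dsys}) gives $\xi=2\nu z$. The first becomes $z\partial_zw=w-w^2/2+2\nu z^2$. It has only one power series solution with $w(0)=2$, namely the one in (\ref{limit}). The third equation gives $\partial_zK$. \epf

\subsection{Elimination of the visits}

\begin{Lemma}\label{key}
Let $H(\kappa;W,A,B)$ be holomorphic for $\kappa$ in a disc around $\kappa_*$, and tempered in $(W,A,B)$ with degree and constants independent of $\kappa$. Suppose that $H(\kappa;W(L),A(L),B(L))=0$ for real $\kappa>\kappa_*$ close to $\kappa_*$. Then $H\equiv0$.
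\end{Lemma}
\pf By Lemma \ref{psi}(a) there are an integer $r\ge1$ and a local coordinate $\eps$ at $\kappa_*$, positive for real $\kappa>\kappa_*$, such that $L-t_*(\kappa)=-\eps^r$. For $\eps\ne0$, use (\ref{wxK}) with $\tau=-\eps^r$ to write $H$ as $H_\eps(w,\xi,K)$. This is a polynomial in $(\xi,K)$, of degree at most some $d$ independent of $\eps$. Let $F(\eps,z)$ be the value of $H_\eps$ on the functions of Lemma \ref{psi} at $(\kappa,-\eps^r,z)$. For some $z_0>0$, $F$ is holomorphic for small $\eps\neq0$ and $|z|\le z_0$. Since $w$ is close to $2$ there,
\begin{equation}\label{growth}
|F(\eps,z)|\le C\exp(C\log^2|\eps|).
\end{equation}

{\em Step 1: $F$ vanishes identically.} By hypothesis $F(e^l,-rle^{rl})=0$ for large negative real $l$. This identity extends to the set
$$\{l\in\CC:\ {\rm Re}\,l<-l_0,\ |rle^{rl}|<z_0\},$$
which is connected for large $l_0$ because its vertical sections are intervals centred on the real axis. Thus $F(\eps,\cdot)$ vanishes at all points $-r\eps^r(\log\eps+2\pi\ii k)$, $k\in\ZZ$, that lie in $|z|\le z_0/4$. There are at least $1/(C|\eps|)$ of them. Divide $F$ by the corresponding linear factors and apply the maximum principle on $|z|\le z_0$. With (\ref{growth}) this gives
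$$|F(\eps,z)|\le C\,(2/3)^{1/(C|\eps|)}\exp(C\log^2|\eps|)\qquad\mbox{for }|z|\le z_0/4 .$$
So $F(\cdot,z)$ has a removable singularity at $0$ and vanishes there to infinite order. Hence $F\equiv0$.

{\em Step 2: continuation in $z$.} Let $\Gamma$ be a compact path which starts at a small $z\ne0$ and avoids $0$ and the zeros and poles of the function $w$ in (\ref{limit}). Adjoin to (\ref{Dsys}) the equations $\mathcal D\kappa=0$, $\mathcal D\tau=\tau$ and $\mathcal Dz=z+\tau$. We obtain an entire vector field on $\CC^6$, tangent to the graph of $(w,\xi,K)$.

Continuing (\ref{limit}) along $\Gamma$, with $\kappa=\kappa_*$ and $\tau=0$, gives a bounded orbit of this field, with complex time $\log z$. By holomorphic dependence on initial values, the flow along this time path is defined near the starting point. It acts on $(\kappa,\tau,z)$ by invertible linear maps, so it carries the graph to a graph. Therefore $(w,\xi,K)$ continue holomorphically along $\Gamma$ for all $(\kappa,\tau)$ near $(\kappa_*,0)$, and $w$ stays non-zero. For small $\eps$ the identity $F(\eps,\cdot)=0$ persists along $\Gamma$.

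{\em Step 3: interpolation.} At $\sqrt\nu z=\ii y$ the function $w$ in (\ref{limit}) equals $2y\cot y$. On each interval $(k\pi,(k+1)\pi)$, $k\ge1$, this runs from $+\infty$ to $-\infty$ with negative derivative. Choose $d+1$ simple solutions of $w(z)=1$. They give distinct values $\xi_0,\ldots,\xi_d$ of $\xi$.

The function $w$ has a simple pole at $\sqrt\nu z=\ii\pi$, and $\alpha\nu\ne0$. So a turn around this pole adds a non-zero constant to $K$ and leaves $w$ and $\xi$ unchanged. We can therefore choose $(d+1)^2$ paths as in Step 2 which end at points $(1,\xi_k,K_{kl})$, $0\le k,l\le d$, where $K_{k0},\ldots,K_{kd}$ are distinct for each $k$. A polynomial of degree at most $d$ in each of $\xi$ and $K$ which vanishes at all the $(\xi_k,K_{kl})$ is zero. This says that a determinant is non-zero, so it remains true when the points are moved slightly.

Let $(\eps,w)$ be close to $(0,1)$, with $\eps\ne0$. By the implicit function theorem and Step 2, the polynomial $H_\eps(w,\cdot,\cdot)$ has a zero close to each $(\xi_k,K_{kl})$. It is therefore zero. Thus $H$ vanishes on an open set, and hence identically. \epf

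\noindent{\bf Proof of Theorem \ref{complete}}. Suppose that $u$ is not constant, and take $H$ from Lemma \ref{reduce}. For all $\delta<0$ close to $0$, Lemmas \ref{blow}--\ref{key} apply to every visit. By A2 and Lemma \ref{blow} the corresponding values of $\kappa_*$ are distinct. Number the visits so that these values are $\kappa_1<\cdots<\kappa_m<0$.

For $\kappa\in(\kappa_m,0)$ the point $(\kappa,\delta)$ is joined to $(0,\delta)$ within $\Omega$, and it lies in $\Omega_0$ because $v_j\ge1$. So $H(X_0,\ldots,X_m)=0$ there. Near $\kappa_m$ the $X_j$ with $j<m$ are holomorphic in $\kappa$ and have $W_j\ne0$. Lemma \ref{key} gives
$$H(X_0,\ldots,X_{m-1},P_m)=0\qquad\mbox{for every }P_m\in\CC^\times\times\CC^2 .$$
This holds near $\kappa_m$, and by analyticity on $(\kappa_{m-1},0)$. Fix $P_m$ and repeat the argument at $\kappa_{m-1},\ldots,\kappa_1$. We obtain
$$H\bigl((\kappa,c\delta,c\kappa),P_1,\ldots,P_m\bigr)=0$$
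for all $P_1,\ldots,P_m$, all $\kappa<0$ and all $\delta$ in an interval. By homogeneity the first argument may be replaced by $(\kappa,ac\delta,ac\kappa)$ for any $a>0$. These points fill an open subset of $\RR^3$. Hence $H\equiv0$, a contradiction. \epf

\section{IMPOSSIBILITY OF ROOT-$n$ INFERENCE}

\subsection{The information is zero}

Let $\Pi_0$ have a density and a compact support $\mathcal K\subset\mathcal B$; a truncated Gaussian distribution is an example. Fix an integer $k\ge0$ and a number $0<\eps<1$. Let $\mathcal G$ be the Banach space of continuous functions on $\mathcal K$ which are orthogonal in $L^2(\Pi_0)$ to all polynomials of degree at most $k$. We allow only the distributions
$$d\Pi_h=(1+h)\,d\Pi_0,\qquad h\in\mathcal H=\{h\in\mathcal G:\ \|h\|_\infty\le\eps\}.$$
They are uniformly close to $\Pi_0$ and have the same moments up to order $k$. Let $P_{\theta,h}$ be the distribution of $Y$. The score of the path $h+sg$, $g\in\mathcal G$, is $\mathcal Ag=\E[g(b)/\{1+h(b)\}\mid Y]$.

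\begin{Lemma}\label{dense}
Under A1 and A2, the scores $\mathcal Ag$, $g\in\mathcal G$, are dense in the space of centred elements of $L^2(P_{\theta,h})$.
\end{Lemma}
\pf Let $u$ be centred and orthogonal to all these scores. Then $\E[u^2\mid b]<\infty$ for $\Pi_0$-almost all $b$, the function $\E[u\mid b]$ is continuous, and $\int g\,\E[u\mid b]\,d\Pi_0=0$ for all $g\in\mathcal G$. Take for $g$ the residual of $\E[u\mid b]$ after projection on the polynomials of degree at most $k$. This residual vanishes $\Pi_0$-almost everywhere, so $u=0$ by Theorem \ref{complete}. \epf

In the terminology of Chen and Santos (2018), the model for $Y$ is locally just identified, even when $\theta$ is known.

\begin{Corollary}\label{cor}
Assume A1 and A2.

(a) The efficient information for each component of $\theta$ is zero.

(b) If a square-integrable function $u$ of the recorded data has mean zero at $\theta$ for all $h\in\mathcal H$, then $\E[u\mid Y]=0$. Its mean is thus zero at every other value of $\theta$ for which it exists.

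(c) In a one-arm trial without censoring, the sample mean of the change in log viral load between two visits is an asymptotically efficient estimator of its expectation at each $h$ with $\|h\|_\infty<\eps$, even if $\theta$ is known.
\end{Corollary}
\pf For (a), the scores for $\theta$ lie in the closure of the nuisance scores. For (b), $\E[u\mid Y]$ is centred and orthogonal to all nuisance scores at $h=0$. For (c), the influence function of the sample mean lies in the closure of the tangent set, so it is the efficient influence function (van der Vaart, 1998, section 25.3). \epf

\subsection{Failure of every estimator}

Zero information rules out regular estimators. A category argument extends this to all estimators, at true states which do not depend on $n$. Start from a value of $\theta$ satisfying A1 and A2. Let one component $\vartheta$ vary in a non-degenerate compact interval $I$, small enough for A1, A2 and $\mathcal K\subset\mathcal B$ to remain true. The other components are known.

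\begin{Theorem}\label{noroot}
Let $\hat\vartheta_n$ be any sequence of estimators, possibly randomized, based on $n$ subjects. For all $(\vartheta,h)$ outside a meagre subset of $I\times\mathcal H$, and in particular on a dense subset,
$$\liminf_{n\to\infty}P^n_{\vartheta,h}\bigl(\sqrt n\,|\hat\vartheta_n-\vartheta|\le N\bigr)=0\qquad\mbox{for every }N .$$
\end{Theorem}
\pf For an integer $N\ge1$, let $F_N$ be the set of $(\vartheta,h)$ at which this probability is at least $1/N$ for all $n\ge N$. It is closed, because $P_{\vartheta,h}$ is continuous in total variation. The conclusion holds outside $\bigcup_NF_N$. By Baire's theorem it suffices to show that each $F_N$ has empty interior.

Otherwise $F_N$ contains a neighbourhood of a point with $\vartheta$ interior to $I$ and $\|h\|_\infty<\eps$. Let $\dot\ell$ be the score for $\vartheta$ at this point. Given $e_0>0$, Lemma \ref{dense} provides $g\in\mathcal G$ with $\|\dot\ell+\mathcal Ag\|^2<e_0$. Put $P_s=P_{\vartheta+s,h+sg}$. Since $\mathcal K$ is compact, the derivative of $dP_s/dP_0$ in $s$ is bounded by $Ce^{C|Y|}$. Dominated convergence gives $\chi^2(P_s,P_0)\le e_0s^2$ for small $s$.

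Take $s_l=3Nl/\sqrt n$ for $l=1,\ldots,2N+1$. For large $n$ the corresponding points belong to $F_N$, and
$$\chi^2(P_{s_l}^n,P_0^n)\le\exp(9e_0N^2l^2)-1 .$$
Choose $e_0$ so small that all the total variation distances are at most $1/(2N)$. The $2N+1$ events $\{\sqrt n\,|\hat\vartheta_n-\vartheta-s_l|\le N\}$ are disjoint, and each has $P_0^n$-probability at least $1/(2N)$. This is impossible. \epf

The theorem covers the maximum h-likelihood estimator with any penalty and any number of bootstrap corrections. It covers parametric and nonparametric maximum likelihood as well. Applied to the midpoint of a confidence interval of length $O_P(n^{-1/2})$, it shows that the coverage has lower limit zero outside a meagre set. Assumption A2 holds for a dense set of treatment effects. So, on every fixed schedule, root-$n$ consistency fails somewhere in every open set of $(\theta,h)$ on which A1 holds.

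\section{ESTIMATION FROM RANDOMLY TIMED VISITS}

\subsection{Construction of the estimator}

We treat each arm separately and write $Z=T+T^*$. Consider two designs.

\medskip
{\bf D1} All three compartments are measured at baseline and at one random time. The parameter of interest is $\psi=(\gamma,\gamma_0,\mu,c)$.

{\bf D2} Only $V$ and $Z$ are measured, at baseline and at two random times. The values of $\gamma_0,\mu,c$ are known, and $\psi=\gamma$.

\medskip\noindent
Each random time is uniform on a window $[t_-,t_+]$, with $0\le t_-<t_+$, which may be arbitrarily short. The times are independent of each other, of $b$ and of the errors. The measurements are not censored. In both designs $\psi$ determines $\beta=\log(\gamma/\gamma_0)$.

We first eliminate the random effects. For D1, the equilibrium conditions turn (\ref{ode}) into
\begin{equation}\label{D1}
\begin{aligned}
T_0^*\,{T^*}'&=\gamma\,T_0^*TV-\gamma_0\,T_0V_0T^*,\\
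T'&=\mu\,(T_0-T)+\gamma_0\,T_0V_0-\gamma\,TV,\\
T_0^*\,V'&=c\,(V_0T^*-T_0^*V).
\end{aligned}
\end{equation}
For D2, put $R=V'+cV=pT^*$ and
$$F_1=(\mu+\gamma_0V_0)(R-cV_0),\qquad F_2=Z'+\mu(Z-Z_0)+\gamma_0Z_0(R-cV_0)/c .$$
We have $p\{Z'+\mu(Z-Z_0)\}=(\mu-\delta)(R-cV_0)$ and $\delta=\gamma_0pZ_0/c-\gamma_0V_0$, so that $pF_2=F_1$. Multiply the equation $R'=\gamma V(pZ-R)-\delta R$ at time $t$ by $F_2(s)$. This gives
\begin{equation}\label{D2}
\begin{split}
&F_2(s)\,(R'-\gamma_0V_0R)(t)+F_1(s)\,\gamma_0Z_0R(t)/c\\
&\qquad\qquad=\gamma\,\{F_1(s)\,(ZV)(t)-F_2(s)\,(RV)(t)\},
\end{split}
\end{equation}
in which $RV=(V^2/2)'+cV^2$.

Both (\ref{D1}) and (\ref{D2}) are linear in $\psi$. Each term is a product with one factor per visit. After expansion, each factor is a monomial $P=V^lZ^{a}(T^*)^{a'}$ with $a,a'\in\{0,1\}$ or, at a follow-up visit, a derivative of order at most two of such a monomial. An unbiased estimator $\hat P$ is obtained by multiplying the appropriate factors among
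$$10^{lY_1}e^{-(l\sigma_1\log10)^2/2},\qquad Y_2^4-6\sigma_2^2Y_2^2+3\sigma_2^4,\qquad Y_3^4-6\sigma_3^2Y_3^2+3\sigma_3^4 .$$

We remove the derivatives with test functions, as Brunel, Clairon and d'Alch\'e-Buc (2014) do for a single densely observed trajectory. Let $\varphi_k$, $k\ge0$, be $t^k(t-t_-)^2(t_+-t)^2$ scaled to have $C^2$ norm $2^{-k}$ on the window. If the visit takes place at the random time $\mathsf t$, integration by parts gives, for $r\le2$,
\begin{equation}\label{weak}
\E\bigl[(-1)^r(t_+-t_-)\,\varphi_k^{(r)}(\mathsf t)\,\hat P\ \big|\ b\bigr]=\int_{t_-}^{t_+}\varphi_kP^{(r)}\,dt .
\end{equation}
Randomization thus turns one measurement into an exactly unbiased estimator of an integral along the trajectory.

Integrate (\ref{D1}) against each $\varphi_k$, or (\ref{D2}) against each product of test functions for the two windows, and replace every factor by its unbiased estimator. For subject $i$ this yields a vector ${\bf y}_i\in\ell^2$ and a matrix ${\bf X}_i$ with columns in $\ell^2$. The visits are independent given $b_i$, so
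\begin{equation}\label{ee}
\E[{\bf y}_i-{\bf X}_i\psi\mid b_i]=0 .
\end{equation}
Let $\bar{\bf y}$ and $\bar{\bf X}$ be the sample means, keeping only the test functions of index at most $k_n$, where $k_n\to\infty$ at any rate. The estimator is
$$\hat\psi=(\bar{\bf X}^T\bar{\bf X})^{-1}\bar{\bf X}^T\bar{\bf y}.$$

\subsection{Asymptotic distribution}

\begin{Theorem}\label{random}
Let $\beta\ne0$, and let $\Pi$ be any distribution with compact support in $\mathcal B$. Under D1 or D2 the matrix ${\bf M}=\E\,{\bf X}_i$ has full column rank, and $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with mean zero and finite variance
$${\rm var}\bigl\{({\bf M}^T{\bf M})^{-1}{\bf M}^T({\bf y}_i-{\bf X}_i\psi)\bigr\}.$$
\end{Theorem}
\pf Suppose that ${\bf M}\Delta=0$. A continuous function orthogonal to all the $\varphi_k$ vanishes on the window. So the right side of (\ref{D1}) or (\ref{D2}), with $\Delta$ in place of $\psi$, has $\Pi$-mean zero on the windows. Since $\Pi$ has compact support, this mean is analytic in time, and it vanishes at all non-negative times. At the origin,
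$$T'(0)=-{T^*}'(0)=(\gamma_0-\gamma)T_0V_0,\qquad V'(0)=0 .$$

Under D1, the first line of (\ref{D1}) at $t=0$ gives $\Delta_\gamma=\Delta_{\gamma_0}$. Its derivative at $0$ then gives $\Delta_\gamma(\gamma_0-\gamma)\E[T_0V_0^2Z_0]=0$, so both are zero. The derivatives of the other two lines give $\Delta_\mu\E[T_0V_0]=0$ and $\Delta_c\E[T_0V_0^2]=0$.

Under D2, the braces in (\ref{D2}) equal $F_1(s)T(t)V(t)$. Their derivative in $s$ at $s=t=0$ is $(\gamma-\gamma_0)(\mu+\gamma_0V_0)pT_0^2V_0^2$, whose mean is not zero. Thus $\Delta=0$ in both cases.

The norms of ${\bf y}_i$ and ${\bf X}_i$ have finite second moments, because the trajectories are uniformly bounded on the windows and the errors are Gaussian. Hence $\bar{\bf X}\to{\bf M}$ in probability. By (\ref{ee}), $\sqrt n\,\|\bar{\bf y}-\bar{\bf X}\psi\|$ is bounded in mean square, and the coordinates discarded by the truncation contribute $o_P(1)$ on this scale. Therefore
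$$\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n({\bf M}^T{\bf M})^{-1}{\bf M}^T({\bf y}_i-{\bf X}_i\psi)+o_P(1),$$
and the central limit theorem applies. \epf

\section{APPLICATION TO TWO TRIAL DESIGNS}

The simulations of Commenges et al.\ (2010) have ten visits on integer days, with all three compartments measured. They take $\beta_1=-1.10$, $\beta_2=-1.40$, $\log c=3.40$ and $\log\mu=-2.20$. Assumption A1 holds, and A2 holds because $e^{0.3}$ is irrational. The thirty measurements per subject therefore carry zero efficient information on either treatment effect, unless more is assumed about the random effects than finitely many moments. Daily visits would not change this. By contrast, the six measurements of design D1 estimate both effects at the rate $n^{-1/2}$, together with $\gamma_0$, $\mu$ and $c$.

In their analysis of the ALBI trial only viral load and total CD4 count were available, and $\gamma_0$, $\mu$ and $c$ were fixed. Theorem \ref{noroot} applies to any trial of this kind whose visits fall on a finite set of dates. Design D2 uses the same two assays and the same fixed values. It estimates $\beta_2-\beta_1$ at the parametric rate from two randomly timed follow-up visits, provided that viral load is quantified without censoring.

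\section{CONCLUSION}

In the standard HIV model, root-$n$ inference on the fixed effects which is free of the random effects distribution cannot be obtained on a fixed schedule. No choice of penalty or bias correction for the h-likelihood can therefore provide it. For the treatment effects it becomes possible once visit times are randomized, and the estimator is then explicit.

These results have limits. Theorem \ref{noroot} excludes the rate $n^{-1/2}$, but it does not exclude consistency or determine the best attainable rate. With many visits the bias may be small compared with the standard error in a trial of realistic size. The theorem also does not apply if the random effects are known to be exactly Gaussian, or to have independent components. The estimator of section 5 shows that the parametric rate is attainable. We do not claim that it is efficient, and we have not studied it numerically. The exact rate on a fixed schedule and the best distribution of visit times remain open.

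\section*{REFERENCES}
\begingroup
\setlength{\parindent}{-8mm}\setlength{\leftskip}{8mm}\setlength{\parskip}{1mm}
\noindent\hspace*{-8mm}Bonhomme, S. (2012) Functional differencing. {\em Econometrica}, {\bf 80}, 1337--1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026) Orthogonal moments in likelihood models. arXiv:2609.31561.

Brunel, N.J.-B., Clairon, Q. and d'Alch\'e-Buc, F. (2014) Parametric estimation of ordinary differential equations with orthogonality conditions. {\em Journal of the American Statistical Association}, {\bf 109}, 173--185.

Chamberlain, G. (2010) Binary response models for panel data: identification and information. {\em Econometrica}, {\bf 78}, 159--168.

Chen, X. and Santos, A. (2018) Overidentification in regular models. {\em Econometrica}, {\bf 86}, 1771--1817.

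Clairon, Q., Pasin, C., Balelli, I., Thi\'ebaut, R. and Prague, M. (2021) Parameter estimation in nonlinear mixed effect models based on ordinary differential equations: an optimal control approach. arXiv:2102.11543.

Commenges, D., Jolly, D., Putter, H. and Thi\'ebaut, R. (2010) Inference in HIV dynamics models via hierarchical likelihood. arXiv:1002.0425.

Fournier, J.D., Levine, G. and Tabor, M. (1988) Singularity clustering in the Duffing oscillator. {\em Journal of Physics A}, {\bf 21}, 33--54.

Goriely, A. and Hyde, C. (2000) Necessary and sufficient conditions for finite time singularities in ordinary differential equations. {\em Journal of Differential Equations}, {\bf 161}, 422--448.

Linnik, Yu.V. (1968) {\em Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Mattner, L. (1996) Complete order statistics in parametric models. {\em Annals of Statistics}, {\bf 24}, 1265--1282.

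Messig, M.A. and Strawderman, W.E. (1993) Minimal sufficiency and completeness for dichotomous quantal response models. {\em Annals of Statistics}, {\bf 21}, 2149--2157.

Neyman, J. and Scott, E.L. (1948) Consistent estimates based on partially consistent observations. {\em Econometrica}, {\bf 16}, 1--32.

Nowak, M.A. and Bangham, C.R.M. (1996) Population dynamics of immune responses to persistent viruses. {\em Science}, {\bf 272}, 74--79.

Stefanski, L.A. (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\em Communications in Statistics -- Theory and Methods}, {\bf 18}, 4335--4358.

Taupin, M.-L. (2001) Semi-parametric estimation in the nonlinear structural errors-in-variables model. {\em Annals of Statistics}, {\bf 29}, 66--93.

van der Vaart, A.W. (1998) {\em Asymptotic Statistics}. Cambridge University Press.

Wijsman, R.A. (1958) Incomplete sufficient statistics and similar tests. {\em Annals of Mathematical Statistics}, {\bf 29}, 1028--1045.

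\endgroup
\end{document}
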